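# Sharp growth of fluctuations in neuron birth-death dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotskoff, Jelassi, Bruna and Vanden-Eijnden proposed to accelerate gradient descent on wide networks by killing and cloning neurons. They argued that the resulting fluctuations are self-quenching, meaning that they vanish as the mean-field dynamics converges. We show that this can fail, and we determine how badly. If the mean-field loss is $O(1/t)$, we prove that the time-integrated variance of the network output is at most $e^{C\sqrt t}/n$ for $n$ neurons. We then construct a smooth network with standard Gaussian initialization for which the exponent $1/2$ is attained, even in the central limit regime. On this network gradient descent reaches loss $\varepsilon$ with $O(1/\varepsilon)$ neurons. Adding birth-death at any fixed rate raises the required number to $\exp(\varepsilon^{-1/2+o(1)})$, which again matches a general upper bound. Stretched exponential growth of the fluctuations remains possible at every mean-field rate $t^{-\gamma}$ with $1\le\gamma<2$, and is impossible for $\gamma\ge2$.

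## 1 Introduction

The training of a wide single-layer network is described by a PDE for the distribution of its parameters [RVE18, MMN18, CB18]. The authors of [RJBV19] add a birth-death term to this PDE and state an asymptotic rate $O(1/t)$ for its convergent solutions. They implement the new term by removing and duplicating neurons at random.

Their bridge from the PDE to the algorithm is a central limit theorem. Its noise is proportional to the birth-death rate, which tends to zero at a minimizer. They conclude that the fluctuations die out and do not obstruct convergence [RJBV19, Section 5 and Appendix F.2], while allowing that a different regime could appear at finite $n$.

A vanishing noise can nevertheless be amplified. A type of neuron that is needed late in training may be selected against earlier. The PDE lets its mass become extremely small and then recover. The recovery magnifies the noise produced at the bottleneck, and in a finite network the type may disappear for good. We make this mechanism quantitative and show that it is the worst case.

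**A general bound on the fluctuations.** For a mean-field loss $L(t)$, the variance grows at most like $\exp(C\int_0^t\sqrt{L})$, up to a polynomial factor and uniformly in $n$ (Theorem 4.1).

**Failure of self-quenching.** For each $\gamma\in[1,2)$ we give a network whose mean-field dynamics converges to a global minimizer with $L(t)=O(t^{-\gamma})$, and whose integrated central limit variance is $\exp(t^{1-\gamma/2+o(1)})$ (Theorems 4.3 and 4.4).

**An exponential cost in width.** A mean-field rate $O(1/t)$ guarantees that $n$ neurons reach loss $O((\log n)^{-2})$. In our example, with high probability, they never get below $(\log n)^{-2-o(1)}$, although gradient descent alone reaches $O(1/n)$ (Section 5).

## 2 Related Works

For gradient descent, fluctuations at fixed time are treated in [RVE18, SS18]. Chen, Rotskoff, Bruna and Vanden-Eijnden [CRBV20] bound the central limit variance at long times under additional assumptions. Glasgow and Bruna [GB26] use the integral of $\sqrt L$ to control finite-width errors uniformly in time. Theorem 4.1 shows that the same quantity controls the jump process. The preprint [IMF26] concerns exponential differences in the width needed by gradient flows with identical mean-field predictions. Our separation is between two algorithms on one fixed problem.

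For deterministic particle weights, Chizat [Chi19] proves rates for nondegenerate sparse problems. Wang et al. [WJL+26] exhibit suboptimal limits for weighted particles in Gaussian mixtures when the initial law lacks full support. De Castro, Gadat and Marteau [DGM26] obtain global rates by spawning particles at new locations. These works do not address the noise created by cloning.

Several of our tools are borrowed:

- weighted negative Sobolev norms for fluctuations [FM97];
- the cone geometry of transport with growth [LMS18];
- the entropy argument of mirror descent, as used in [Chi19];
- the mirror structure of commuting gradient fields [LWLA22];
- martingales obtained by removing Feynman–Kac weights [DM04].

The unrealistic recovery of tiny populations in continuum models is known in ecology as the atto-fox problem [Mol91]. Corrections of order $(\log n)^{-2}$ also occur for front speeds [BD97].

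## 3 Mean-field PDE and Particle Dynamics

### 3.1 Mean-field dynamics

Let $\mathcal F$ be the $L^2$ space of the input distribution, with norm $\|\cdot\|$, and let $f\in\mathcal F$ be the target. A neuron with parameter $\theta\in\mathbb R^k$ computes $\varphi(\theta)\in\mathcal F$. We write $\mu(h)=\int h\,d\mu$.

**Assumption 3.1.** The map $\varphi$ and its derivatives up to order $\lfloor k/2\rfloor+2$ are bounded and continuous. The initial law $\mu_0$ has a finite moment of order $2k$.

The residual, loss and potential of a probability measure $\mu$ are
$$r=\mu(\varphi)-f,\qquad L=\tfrac12\|r\|^2,\qquad V=\langle r,\varphi\rangle .$$
The centered potential is
$$\tilde V=V-\mu(V)=\langle r,\varphi-f\rangle-\|r\|^2. \tag{1}$$
For $\alpha>0$, the birth-death PDE of [RJBV19] is
$$\partial_t\mu_t=\nabla\cdot(\mu_t\nabla V_t)-\alpha\tilde V_t\,\mu_t. \tag{2}$$
Let $\Theta_{s,t}$ be the flow of $-\nabla V$ from time $s$ to time $t$, and define the growth factor
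$$Z_{s,t}(\theta)=\exp\Big(-\alpha\int_s^t\tilde V_u(\Theta_{s,u}\theta)\,du\Big).$$
Then $\mu_t=(\Theta_{s,t})_\#(Z_{s,t}\mu_s)$. Under Assumption 3.1, Picard iteration gives a unique global solution, and $L(t)$ is non-increasing. We omit the index $s$ when $s=0$.

### 3.2 Particle dynamics

Draw $n$ particles independently from $\mu_0$. Let $\mu_t^n$ be their empirical measure, and mark the associated quantities with a superscript $n$.

The particles follow $-\nabla V^n_t$. A particle at $\theta$ is killed at rate $\alpha\tilde V^n_t(\theta)_+$ and cloned at rate $\alpha\tilde V^n_t(\theta)_-$. Each event is balanced by cloning or killing a uniformly chosen particle. This is the process of [RJBV19, Section 5], with the signs of their Algorithm 1, which are those consistent with (2).

Equivalently, particle $i$ becomes a copy of particle $j$ at rate $\frac\alpha n\Gamma^n_t(\theta_i,\theta_j)$, where
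$$\Gamma(\theta,\theta')=\tilde V(\theta)_++\tilde V(\theta')_- .$$
Since $\mu_t^n(\tilde V_t^n)=0$, the process $\mu^n_t(h_t)$ has drift
$$\mu^n_t\big(\partial_th_t-\nabla V^n_t\cdot\nabla h_t-\alpha\tilde V^n_th_t\big). \tag{3}$$
The predictable bracket of its martingale part grows at rate
$$\frac\alpha n\iint\Gamma^n_t(\theta,\theta')\,|h_t(\theta')-h_t(\theta)|^2\,\mu^n_t(d\theta)\,\mu^n_t(d\theta'). \tag{4}$$

The error in the network output is $\delta r_t=r^n_t-r_t$. We measure it by
$$\sigma_n^2(t)=n\,\mathbb E\|\delta r_t\|^2,\qquad S_n(t)=\int_0^t\sigma_n^2(s)\,ds .$$
At fixed $t$, the variables $n\|\delta r_t\|^2$ are uniformly integrable (Lemma A.1). Hence the limit of $\sigma_n^2(t)$ is the variance of the output in the central limit theorem. Self-quenching of the output would imply $\lim_nS_n(t)=o(t)$.

Constants $c,C>0$ may depend on the network, $\mu_0$ and $\alpha$. They do not depend on $n$ or $t$.

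## 4 Growth of Fluctuations with Birth-death

### 4.1 Upper bound

**Theorem 4.1 (Fluctuation Bound).** *Under Assumption 3.1, let $A(t)=\int_0^t\sqrt{2L(s)}\,ds$. For all $n$ and $t$,*
$$S_n(t)\le C(t+t^3)e^{CA(t)},\qquad \limsup_{n\to\infty}S_n(t)\le Ct\,e^{CA(t)} .$$

The proof is in Appendix A. A direct use of Gronwall's lemma would give only $e^{Ct}$. By the theorem, the central limit variance is bounded on average if $\sqrt L$ is integrable, and $S_n$ grows at most polynomially if $L(t)=O(t^{-2})$.

**Corollary 4.2 (Attainable Loss).** *If $L(t)=O(t^{-\gamma})$ with $0<\gamma<2$, then*
$$\mathbb E\inf_{t\ge0}L^n(t)\le C(\log n)^{-2\gamma/(2-\gamma)}.$$

*Proof.* Take $t=c(\log n)^{2/(2-\gamma)}$ with $c$ so small that $S_n(t)\le C\sqrt n$. Average the inequality $L^n\le2L+\|\delta r\|^2$ over $[t/2,t]$. $\square$

### 4.2 A network with rare neurons

Let $k=1$ and $\mu_0=\mathcal N(0,1)$. Take the input $x$ uniform on $[0,1]$, and set $e_0=1$ and $e_j=\sqrt2\sin(2\pi jx)$ for $j\ge1$.

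Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Put $\chi_j=\chi(\cdot-j)$ for $j\ge1$. For $\gamma\in[1,2)$, let $g$ vanish outside $(-1,1)$, and on that interval let
$$g(\theta)=e^{-1/(1-\theta^2)}\quad(\gamma=1),\qquad g(\theta)=(1-\theta^2)^{\gamma/(\gamma-1)}\quad(1<\gamma<2).$$
With $b_j=j^{-2}e_0+j^{-1}e_j$ and $M_j=\mu_0(\chi_j)$, define
$$\varphi(\theta)=g(\theta)e_0+\sum_{j\ge1}\chi_j(\theta)\,b_j,\qquad f=\sum_{j\ge1}M_jb_j. \tag{5}$$
Assumption 3.1 holds. For $\gamma=1$, all derivatives of $\varphi$ are bounded.

A neuron with a large parameter $\theta$ outputs a constant plus a sawtooth series truncated at frequency $\theta$. At initialization the mean-field output is correct at every nonzero frequency. Its only error is the constant contributed by $g$.

**Theorem 4.3 (Mean-field Convergence).** *For the network (5) and every $\alpha>0$, the solution of (2) converges weakly to a probability measure of zero loss, and $L(t)\le Ct^{-\gamma}$.*

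The proof is in Appendix B. The example therefore satisfies both the hypotheses and the conclusions of [RJBV19, Theorems 4.5 and 4.6]. Moreover, the birth-death rate $\alpha|\tilde V_t|$ tends to zero uniformly.

**Theorem 4.4 (Failure of Self-quenching).** *For the network (5), every $\alpha>0$ and all sufficiently large $t$,*
$$\exp\Big(t^{1-\gamma/2}e^{-C\sqrt{\log t}}\Big)\le\liminf_{n\to\infty}S_n(t)\le\sup_nS_n(t)\le\exp\big(Ct^{1-\gamma/2}\big).$$

The proof is in Appendix C. The lower bound takes $n\to\infty$ first, so it applies in the regime where self-quenching was predicted.

The mechanism is as follows for $\gamma=1$. Since $g$ is flat at the ends of its support, the constant error decays only like $t^{-1/2}$, up to logarithms. High-frequency neurons contribute to that constant, so they are killed at a comparable rate. The demand for frequency $j$ offsets this rate by at most a multiple of $M_j$. These neurons therefore decline until a time of about $M_j^{-2}$, losing a factor of about $e^{-1/M_j}$, before they recover.

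## 5 From Fluctuations to Finite Width

When the bottleneck is deeper than $1/n$, there is no recovery.

**Theorem 5.1 (Logarithmic Loss Floor).** *For the network (5) with $\gamma=1$ and every $\alpha>0$, with probability tending to one as $n\to\infty$,*
$$\inf_{t\ge0}L^n(t)\ge(\log n)^{-2}\,e^{-C\sqrt{\log\log n}} .$$

The proof is in Appendix D. By Corollary 4.2, the exponent $2$ is optimal among all networks that satisfy Assumption 3.1 and have $L(t)=O(1/t)$. The floor is caused by birth-death, as the following result shows.

**Proposition 5.2 (Gradient Descent Alone).** *For the network (5) with $\alpha=0$,*
$$\mathbb E L^n(t)\le C\big(t^{-1}+n^{-1}\big).$$

The proof is in Appendix E.

## 6 Conclusions

The mean-field rate $1/t$ guarantees a finite-width accuracy of $(\log n)^{-2}$ for neuron birth-death dynamics, and no better power of $\log n$. Faster rates do not rule out stretched exponential fluctuations until they reach $t^{-2}$.

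Our networks are designed examples, and we do not claim this behavior for a standard activation. The results concern exact cloning at a fixed rate $\alpha$. They do not cover the reinjection scheme of [RJBV19, Appendix A], which can restore a lost type of neuron. Determining how much reinjection is needed to recover a polynomial dependence on the width is a natural next question.

## A Proof of Theorem 4.1

### A.1 Estimates at fixed time

Let $h\in C^1_b$ be scalar or $\mathcal F$-valued. Fix $t$ and put $h_s=Z_{s,t}\cdot(h\circ\Theta_{s,t})$. Then
$$\partial_sh_s=\nabla V_s\cdot\nabla h_s+\alpha\tilde V_sh_s,\qquad \mu_s(h_s)=\mu_t(h).$$
By (3),
$$(\mu^n_t-\mu_t)(h)=\xi_t-\int_0^t\mu^n_s\Big(\nabla(V^n_s-V_s)\cdot\nabla h_s+\alpha(\tilde V^n_s-\tilde V_s)h_s\Big)ds. \tag{6}$$
Here $\xi$ is a martingale with $\xi_0=(\mu^n_0-\mu_0)(h_0)$ and bracket given by (4).

**Lemma A.1.** *For each $t$ there is a constant $C_t$ such that, for all $s\le t$ and $h\in C_b^1$,*
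$$\mathbb E\|(\mu^n_s-\mu_s)(h)\|^4\le C_t\|h\|_{C^1}^4\,n^{-2}.$$

*Proof.* Normalize $\|h\|_{C^1}=1$. The jumps of $\xi$ have size $O_t(1/n)$ and occur at rate at most $Cn$. The variable $\xi_0$ is an average of bounded, centered, independent variables. The Burkholder–Davis–Gundy inequality therefore bounds the $L^4$ norm of $\xi_t$ by $C_tn^{-1/2}$.

The integral in (6) is at most $C_t\int_0^t\|\delta r_s\|ds$. Both estimates are uniform over bounded terminal times. Take $h=\varphi$ and apply Gronwall's lemma in $L^4$, then return to general $h$. $\square$

### A.2 Sampling error in a given potential

Let $\nu_s=(\Theta^n_s)_\#(Z^n_s\mu_0)$. This measure solves the linear version of (2) driven by the particle potential, and its mass need not be one. Put
$$\eta_s=\mu^n_s-\nu_s,\qquad A^n(s)=\int_0^s\|r_u^n\|\,du .$$

Let $\kappa=\lfloor k/2\rfloor+1$ and $\omega(\theta)=(1+|\theta|^2)^k$. Let $\mathcal H$ be the Hilbert space with squared norm $\sum_{|\beta|\le\kappa}\int|\partial^\beta h|^2\omega^{-1}$, and write $\|\cdot\|_*$ for the dual norm.

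Sobolev embedding on unit balls shows that $\theta\mapsto\delta_\theta$ is continuous in this dual norm, with $\|\delta_\theta\|_*^2\le C\omega(\theta)$. Since $\omega^{-1}$ is integrable, we also have $\|\eta(\varphi-f)\|\le C\|\eta\|_*$.

Multiplication by $\tilde V^n$ has operator norm at most $C\|r^n\|$ on $\mathcal H$. By the chain rule and a change of variables, composition with $\Theta^n_{s,s+\epsilon}$ has norm at most $1+C\int_s^{s+\epsilon}\|r^n\|$ for small $\epsilon$.

Between jumps,
$$\eta_{s+\epsilon}=(\Theta^n_{s,s+\epsilon})_\#\big(\eta_s+\epsilon\alpha\tilde V^n_s\nu_s+o(\epsilon)\big).$$
Thus the upper right derivative of $\|\eta\|_*^2$ is at most
$$C\|r^n\|\,\|\eta\|_*^2+2\alpha\langle\eta,\tilde V^n\nu\rangle_* .$$
The jumps of $\|\eta\|_*^2$ have compensator rate at most
$$-2\alpha\langle\eta,\tilde V^n\mu^n\rangle_*+Cn^{-1}\|r^n\|\,\mu^n(\omega).$$
The two inner products add to $-2\alpha\langle\eta,\tilde V^n\eta\rangle_*$, which is at most $C\|r^n\|\|\eta\|_*^2$. By (3), the drift of $\mu^n(\omega)$ is at most $C\|r^n\|\mu^n(\omega)$.

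It follows that $e^{-CA^n}\big(n\|\eta\|_*^2+\mu^n(\omega)\big)$ is a nonnegative local supermartingale. Its initial expectation is bounded, by independence. Therefore
$$\mathbb E\Big[e^{-CA^n(s)}\|\eta_s(\varphi-f)\|^2\Big]\le C/n. \tag{7}$$

### A.3 Stability of the feedback

For each initial point $\theta$, write $X=\Theta_s\theta$ and $\rho=\sqrt{Z_s(\theta)}$. Let $v=\langle r_s,\varphi-f\rangle$. Define $\hat X,\hat\rho,\hat v$ in the same way from the particle potential, and set
$$d^2=\tfrac4\alpha(\rho-\hat\rho)^2+\rho\hat\rho\,|X-\hat X|^2,\qquad \mathcal D=\int d^2\,d\mu_0 .$$
Write $\Lambda=\|r\|+\|r^n\|$, which is bounded. By (1),
$$\begin{aligned}\tfrac12\partial_sd^2={}&\big[2\rho(\hat\rho-\rho)v(X)+\rho\hat\rho(\hat X-X)\cdot\nabla v(X)\big]\\&+\big[2\hat\rho(\rho-\hat\rho)\hat v(\hat X)+\rho\hat\rho(X-\hat X)\cdot\nabla\hat v(\hat X)\big]\\&+2\rho(\rho-\hat\rho)\big(\|r\|^2-\|r^n\|^2\big)+O(\Lambda d^2).\end{aligned}$$

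Subtracting the first bracket from $\hat\rho^2v(\hat X)-\rho^2v(X)$ leaves
$$(\hat\rho-\rho)^2v(X)+\rho\hat\rho\big[v(\hat X)-v(X)-(\hat X-X)\cdot\nabla v(X)\big]+\hat\rho(\hat\rho-\rho)\big[v(\hat X)-v(X)\big].$$
This is $O(\Lambda d^2)$, because $\|v\|_{C^2}\le C\Lambda$ and $\hat\rho\le\sqrt{\rho\hat\rho}+|\hat\rho-\rho|$. The second bracket is treated symmetrically. Up to $O(\Lambda\mathcal D)$, the integral of the two brackets is therefore
$$-\big\langle\delta r,(\nu-\mu)(\varphi-f)\big\rangle=-\|\delta r\|^2+\langle\delta r,\eta(\varphi-f)\rangle .$$
Since $\int\rho^2d\mu_0=1$, the third term integrates to at most $C\Lambda\|\delta r\|\sqrt{\mathcal D}$. Young's inequality now gives
$$\dot{\mathcal D}+\|\delta r\|^2\le2\|\eta(\varphi-f)\|^2+C\Lambda\mathcal D,\qquad\mathcal D(0)=0. \tag{8}$$

Let $\zeta$ be the first time $s$ at which $\int_0^s\|\delta r\|=1$. Before $\zeta$ we have $A^n\le A+1$. By (7), (8) and Gronwall's lemma,
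$$n\,\mathbb E\int_0^{t\wedge\zeta}\|\delta r_s\|^2ds\le Cte^{CA(t)} .$$
Since $\delta r$ is bounded,
$$S_n(t)\le Cte^{CA(t)}+Cnt\,\mathbb P(\zeta\le t).$$
On $\{\zeta\le t\}$ the stopped integral is at least $1/t$. Hence $n\mathbb P(\zeta\le t)\le Ct^2e^{CA(t)}$, which proves the first bound. Lemma A.1 gives $\mathbb P(\zeta\le t)=O_t(n^{-2})$, which proves the second. $\square$

## B Proof of Theorem 4.3

### B.1 Structure of the example

The identities in this subsection hold for both the PDE and the particle system.

Divide the line into the bump $I_0=(-1,1]$, the ramps $I_j=(j,j+\frac12)$ for $j\ge1$, and the plateaus
$$P_0=(-\infty,-1],\qquad P_j=[j+\tfrac12,j+1]\quad(j\ge1).$$
Transport preserves each piece and fixes every point of a plateau. On $P_j$, the feature $\varphi$ equals $p_j=b_1+\dots+b_j$, with $p_0=0$.

Set $\chi_0=1$ and $M_0=1$, and define
$$\psi_j=\chi_j-\chi_{j+1},\qquad m_j=\mu_0(\psi_j),\qquad\pi_j=\mu_0(P_j).$$
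The $\psi_j$ form a partition of unity, and $f=\sum_jm_jp_j$. From the Gaussian density,
$$\tfrac16e^{-(j+1)^2/2}\le\pi_j\le m_j\le M_j\le e^{-j^2/2},\qquad M_{j+1}\le e^{-j}M_j . \tag{9}$$
In particular $M_j\le2m_j$ for $j\ge1$.

For any probability measure $\mu$ and $j\ge1$,
$$\mu(\chi_j)-M_j=j\langle r,e_j\rangle,\qquad\mu(g)=\Big\langle r,\;e_0-\sum_{i\ge1}i^{-1}e_i\Big\rangle\le2\|r\|. \tag{10}$$
By (1),
$$\sum_{j\ge0}m_j\tilde V|_{P_j}=-\|r\|^2. \tag{11}$$

Put $u_t=\int_0^tr_s\,ds$, and define
$$R=W_0=\langle u_t,e_0\rangle,\qquad W_j=\langle u_t,b_j\rangle\quad(j\ge1),\qquad U_j=\alpha\int_0^t\tilde V_s|_{P_j}\,ds .$$
Using (10) and $\mu(\chi_j)\ge0$, we obtain for $j\ge1$
$$U_j-U_{j-1}=\alpha W_j,\qquad W_j(t)\ge j^{-2}\big(R(t)-M_jt\big). \tag{12}$$

Write $\phi_0=g$ and $\phi_j=\chi_j$ for $j\ge1$. Let $\Phi^j_w$, $w\in\mathbb R$, be the flow of $-\phi_j'$. On $I_j$ the potential is $\dot W_j\phi_j$ plus a constant. Thus, for $\theta\in I_j$,
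$$\Theta_t\theta=\Phi^j_{W_j}\theta,\qquad Z_t(\theta)=\exp\Big(-U_{(j-1)_+}-\alpha\int_0^{W_j}\phi_j(\Phi^j_w\theta)\,dw\Big). \tag{13}$$
On $P_j$ we have $Z_t=e^{-U_j}$. On a ramp, $Z_t$ lies between its values on the plateaus $P_{j-1}$ and $P_j$. The integrand in (13) is non-increasing in $w$, so the integral is concave in $W_j$.

We also need the speed of the flow on the bump. Let $\beta=\gamma/(2-\gamma)$, and let $G(w)=g(\Phi^0_w(\frac12))$, a decreasing function. On $\frac12\le|\theta|<1$, the quantity $g'^2$ is comparable to $g^2\log^4(1/g)$ if $\gamma=1$, and to $g^{1+1/\beta}$ otherwise. Hence, for $w\ge0$,
$$G(w)\asymp\frac1{(2+w)\log^4(2+w)}\quad(\gamma=1),\qquad G(w)\asymp(1+w)^{-\beta}\quad(\gamma>1). \tag{14}$$
A point with $0<|\theta|<\frac12$ reaches $\pm\frac12$ within time $C\log(1/|\theta|)$. This time has an exponential tail under $\mu_0$. Consequently,
$$\int\!\!\int_\lambda^\infty g(\Phi^0_w\theta)\,dw\,\mu_0(d\theta)\le C(1+\lambda)^{1-\beta}\qquad(\lambda\ge0). \tag{15}$$
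Finally, $G$ is integrable on $[0,\infty)$ and the flow preserves order. So on $B=[\frac14,\frac12]$,
$$Z_t\ge ce^{-U_0(t)},\qquad g\circ\Theta_t\ge G(R(t)). \tag{16}$$

### B.2 Convergence and the rate $1/t$

For the PDE, let $q_j(t)=\mu_t(P_j)=\pi_je^{-U_j(t)}$. Integrating (11) gives
$$2\alpha\int_0^tL(s)\,ds+\sum_jm_j\log\frac1{q_j(t)}=H,\qquad H=\sum_jm_j\log\frac1{\pi_j}<\infty .$$
All terms on the left are nonnegative. Therefore
$$L(t)\le\frac H{2\alpha t},\qquad q_0(t)\ge e^{-H/m_0},\qquad\sum_jm_j|U_j(t)|\le2H. \tag{17}$$
Combining (10), (16) and (17) yields
$$G(R(t))\le C\sqrt{L(t)}, \tag{18}$$
and so $R(t)\to\infty$.

Now let $R\in(-\infty,\infty]$ and a sequence $U$ be arbitrary. Formula (13), with $\alpha W_j=U_j-U_{j-1}$, defines a measure $\mu[R,U]=\Theta_\#(Z\mu_0)$. Let $\mathcal M(R,U)$ be its total mass.

The mass originating in any one piece is a convex function of at most two coordinates of $U$. Its derivative in $U_j$ is minus its contribution to $\mu[R,U](\psi_j)$.

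Let $U^*$ be a coordinatewise limit point of $U(t)$, which exists by (17). Put $\mu_*=\mu[\infty,U^*]$. Since $L(t)\to0$, we have $\mu_*(\psi_j)=m_j$ for every $j$, and $\mu_*(g)=0$. Thus $\mu_*$ is a probability measure of zero loss.

Sum the tangent inequalities at $U^*$ over all pieces. For sequences with $\sum m_j|U_j|<\infty$, the linear terms converge absolutely. We find that $U^*$ minimizes
$$\mathcal G(U)=\mathcal M(\infty,U)+\sum_jm_jU_j$$
over such sequences. The plateau terms $\pi_je^{-U_j}$ are strictly convex, so the minimizer is unique. Hence $U(t)\to U^*$ coordinatewise, and $\mu_t\rightharpoonup\mu_*$. This completes the proof for $\gamma=1$.

### B.3 The rate for $\gamma>1$

We first show that, for $j\ge1$,
$$-Cj\le U_j^*\le e^{Cj}. \tag{19}$$
The lower bound follows from $\pi_je^{-U^*_j}\le m_j$ and (9).

For the upper bound, suppose $U^*_j>0$. Take a point $\theta$ on one of the ramps $I_j,I_{j+1}$. Let $j'=j\mp1$ be the other plateau index attached to that ramp, and put $y=\psi_j(\Theta\theta)$. Concavity in (13) gives
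$$Z(\theta)\le e^{-(1-y)U^*_{j'}-yU^*_j},\qquad\text{hence}\qquad yZ(\theta)\le e^{Cj}/U_j^* .$$
The last bound also holds on $P_j$. Integrating gives $m_j\le e^{Cj-j^2/2}/U_j^*$, and (9) completes the proof of (19).

For $u\in\mathcal F$, define
$$\Psi(u)=\min_{U_0\in\mathbb R}\Big\{\mathcal M\big(\langle u,e_0\rangle,U\big)+\sum_jm_jU_j\Big\},\qquad\text{where }U_j=U_0+\alpha\langle u,p_j\rangle .$$
The function $\Psi$ is convex. It is at least $\mathcal G(U^*)$, because $\mathcal M$ decreases in $R$. The minimizing $U_0$ is the one that makes the mass equal to one.

Differentiating (13) gives $\nabla\Psi(u_t)=-\alpha r_t$. Thus $u_t$ is the gradient flow of $\Psi/\alpha$ started at zero, and $\frac d{dt}\Psi(u_t)=-2\alpha L(t)$. For any $z\in\mathcal F$, convexity gives
$$\tfrac\alpha2\tfrac d{dt}\|u_t-z\|^2\le\Psi(z)-\Psi(u_t).$$
Integrating and using the monotonicity of $\Psi(u_t)$ and $L(t)$, we obtain
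$$2\alpha t\,L(2t)\le\Psi(u_t)-\mathcal G(U^*)\le\Psi(z)-\mathcal G(U^*)+\frac{\alpha\|z\|^2}{2t}. \tag{20}$$

For large $\lambda$, put $J=\lceil(\log\lambda)^{2/3}\rceil$ and choose
$$z=\lambda e_0+\sum_{j\ge1}\Big(\frac j\alpha(U^*_j-U^*_{j-1})\mathbf 1_{j\le J}-\frac\lambda j\Big)e_j .$$
By (19), $\|z\|\le C\lambda$. With $U_0=U_0^*$, this choice corresponds to $R=\lambda$ and $U_j=U^*_{\min(j,J)}$. By (9), (15) and (19),
$$\Psi(z)-\mathcal G(U^*)\le C\lambda^{1-\beta}+e^{CJ-J^2/2}\le C\lambda^{1-\beta}.$$
Taking $\lambda=t^{1/(1+\beta)}$ in (20) gives $L(2t)\le Ct^{-2\beta/(1+\beta)}=Ct^{-\gamma}$. $\square$

## C Proof of Theorem 4.4

The upper bound follows from Theorems 4.1 and 4.3. For the lower bound, we first find a plateau that has passed through a deep bottleneck and recovered.

**Lemma C.1.** *Let $a=\sqrt{\gamma\log t}$ and $t_*=te^{-10a}$. For every large $t$, there is an index $1\le i\le a$ such that*
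$$q_i(t)\ge t^{-2},\qquad q_i(t_*)\le\exp\big(-t^{1-\gamma/2}e^{-6a}\big).$$

*Proof.* Let $j=\lfloor a\rfloor-2$. By (9), $m_j\ge ce^at^{-\gamma/2}$. By (10) and Theorem 4.3,
$$|\mu_t(\psi_j)-m_j|\le Ca\,t^{-\gamma/2}.$$
Thus $\mu_t(\psi_j)\ge m_j/2$.

On the support of $\psi_j$, the factor $Z_t$ is at most the largest of $e^{-U_{j-1}},e^{-U_j},e^{-U_{j+1}}$. Some $i\in\{j-1,j,j+1\}$ therefore satisfies $q_i(t)\ge\pi_im_j/2\ge t^{-2}$.

Since $i\ge a-4$, we have $M_i\le e^{4a}t^{-\gamma/2}$, and hence $M_it_*\le e^{-a}t_*^{1-\gamma/2}$. On the other hand, (14), (18) and Theorem 4.3 give
$$R(t_*)\ge c\,t_*^{1-\gamma/2}/\log^4t .$$
By (12), $\alpha W_i(t_*)\ge t^{1-\gamma/2}e^{-6a}$ for large $t$. Finally,
$$q_i=\frac{\pi_i}{\pi_{i-1}}\,q_{i-1}\,e^{-\alpha W_i}\le e^{-\alpha W_i}.\qquad\square$$

Fix such $t$ and $i$, and apply (6) with $h=\chi_i$.

**The martingale is large.** By (4) and Lemma A.1,
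$$\liminf_{n\to\infty}n\,\mathbb E\xi_t^2\ge\alpha\int_0^t\!\!\iint\Gamma_s(\theta,\theta')\big(h_s(\theta')-h_s(\theta)\big)^2\mu_s(d\theta)\mu_s(d\theta')\,ds .$$
We have $h_s=0$ on $P_0$ and $h_s=q_i(t)/q_i(s)$ on $P_i$. Keep only the regions $P_i\times P_0$ and $P_0\times P_i$, and use $\dot q_i=-\alpha\tilde V|_{P_i}q_i$. By (17) and Lemma C.1,
$$\begin{aligned}\liminf_{n\to\infty}n\,\mathbb E\xi_t^2&\ge c\,q_i(t)^2\int_0^t\frac{|\dot q_i|}{q_i^2}\,ds\\&\ge c\,q_i(t)^2\Big(\frac1{q_i(t_*)}-\frac1{q_i(t)}\Big)\ge\exp\big(t^{1-\gamma/2}e^{-7a}\big).\end{aligned} \tag{21}$$

**The output error controls the martingale.** The flow $\Phi^j$ satisfies
$$\phi_j'(\theta)\,\partial_\theta\Phi^j_w\theta=\phi_j'(\Phi^j_w\theta),\qquad\phi_j'(\theta)\,\partial_\theta\int_0^w\phi_j(\Phi^j_{w'}\theta)\,dw'=\phi_j(\theta)-\phi_j(\Phi^j_w\theta).$$
Both right-hand sides are bounded uniformly in $j$ and $w$. Also $\|\varphi'\|\le2|\phi_j'|$ on $I_j$, and $\varphi'=0$ on the plateaus. Applying (13) on the time interval $[s,t]$ gives
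$$|h_s'|\,\|\varphi'\|+|h_s|\le CZ_{s,t},$$
with $C$ independent of $s$, $t$ and $i$. Hence (6) and (10) imply
$$|\xi_t|\le i\|\delta r_t\|+C\int_0^t\|\delta r_s\|\,\mu^n_s(Z_{s,t})\,ds .$$
Now $\mu_s(Z_{s,t})=1$. By Lemma A.1, replacing $\mu^n_s(Z_{s,t})$ by $1$ changes the right side by $O_t(1/n)$ in $L^2$. Therefore, as $n\to\infty$,
$$n\,\mathbb E\xi_t^2\le Ct\big(\sigma_n^2(t)+S_n(t)\big)+o(1).$$

Together with (21), this bounds $\liminf_n(\sigma_n^2+S_n)$ from below at every large time. Integrate that bound over $[t-1,t]$ and apply Fatou's lemma. Since $\int_{t-1}^t(\sigma_n^2+S_n)\le2S_n(t)$, the theorem follows. $\square$

## D Proof of Theorem 5.1

Here $\gamma=1$. All time-dependent quantities refer to the particle system, and we drop the superscript $n$. Set
$$\ell=\log n,\qquad a=\sqrt{2\log\ell},\qquad J=\lceil a\rceil,\qquad T=\ell^2e^{a/2}.$$
For large $n$ we have $T\le\ell^3$. By (9), $M_{J+1}\le e^{-a}/\ell$, and $\pi_j\ge\ell^{-2}$ for $j\le J$.

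Let $N_j(t)$ be the number of particles in $P_j$, and define
$$\tau=T\wedge\inf\Big\{t:\min_{j\le J}N_j(t)\le\ell^5\Big\}.$$
The events (22), (24), (26) and (27) below each have probability tending to one. We work on their intersection.

**Step 1: the loss decays until time $\tau$.** The count $N_j$ jumps by $\pm1$ at total rate at most $CN_j$, and its drift is $-\dot U_jN_j$. Before $\tau$, the drift and the bracket rate of $\log N_j+U_j$ are therefore $O(\ell^{-5})$. Doob's inequality, together with Chebyshev's inequality at time zero, gives
$$\Big|\log\frac{N_j(t)}{n\pi_j}+U_j(t)\Big|\le1\qquad(j\le J,\ t\le\tau). \tag{22}$$

By (11),
$$\sum_{j\le J}m_j\tilde V|_{P_j}\le-\|r\|^2+CM_{J+1}\|r\|\le-L+CM_{J+1}^2 .$$
Integrate this inequality, using (22) and $TM_{J+1}^2\le1$:
$$\alpha\int_0^tL(s)\,ds+\sum_{j\le J}m_j\log\frac n{N_j(t)}\le C\qquad(t\le\tau). \tag{23}$$
In particular, $U_0\le C_1$ on $[0,\tau]$ for a deterministic constant $C_1$.

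The drift of $L$ is $-\mu(V'^2)-\alpha\mu(\tilde V^2)+O(1/n)$, and its bracket rate is $O(1/n)$. Doob's inequality gives
$$L(t)\le L(s)+n^{-1/3}\qquad(0\le s\le t\le T). \tag{24}$$
Thus $L(\tau)\le C/\tau$.

**Step 2: only a rare plateau can be depleted.** If $\tau=T$, set $j=J$. Otherwise choose $j\le J$ with $N_j(\tau)\le\ell^5$.

In the second case, (23) gives $m_j\le C/\ell$, so $j\ge a-2$ by (9). Moreover, (22) and (23) give
$$\ell/2\le U_j(\tau)\le C\int_0^\tau\|r_s\|\,ds\le C\sqrt\tau .$$
Using (9) once more, we have in both cases
$$c\ell^2\le\tau\le T,\qquad M_{j+1}\le Ce^{-a}/\ell. \tag{25}$$

**Step 3: two ancestral martingales.** Let $\theta^0_i(t)$ be the initial position of the ancestor of particle $i$. Since cloning is exact, particle $i$ sits at $\Theta_t(\theta_i^0(t))$. For a Borel set $Q$, define
$$Y^Q_t=\frac1n\sum_{i=1}^n\frac{\mathbf 1_Q(\theta^0_i(t))}{Z_t(\theta^0_i(t))}.$$
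Between jumps, each summand has logarithmic derivative $\alpha\tilde V$. This cancels the jump drift in (3), so $Y^Q$ is a nonnegative martingale.

We have $Y_0^{\mathbb R}=1$, so $\sup_tY^{\mathbb R}_t\le\ell$ with probability at least $1-1/\ell$. On that event,
$$Z_t(\theta_i^0(t))\ge\frac1{n\ell}\qquad\text{for all }i\text{ and }t. \tag{26}$$

Next take $Q=B=[\frac14,\frac12]$, and stop $Y^B$ at time $T$ or when $U_0$ first exceeds $C_1$. By (16) its summands are bounded, so its bracket is $O(T/n)$. With probability tending to one,
$$Y^B_\tau\ge\mu_0(B)/2. \tag{27}$$
A fixed positive fraction of the particles at time $\tau$ therefore descend from $B$. By (10), (16) and Step 1, $G(R(\tau))\le C\tau^{-1/2}$. Then (14) gives
$$R(\tau)\ge c\sqrt\tau\,a^{-8}.$$

**Step 4: extinction.** By (25),
$$M_{j+1}\tau\le C\sqrt\tau\,e^{-3a/4}\le R(\tau)/2$$
for large $n$. Hence (12) gives $W_i(\tau)>0$ for all $i>j$, and $\alpha W_{j+1}(\tau)\ge c\sqrt\tau\,a^{-10}$.

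By (13) and (22), on the whole half-line $[j+\frac32,\infty)$,
$$Z_\tau\le e^{-U_{j+1}(\tau)}\le e\,\ell^2\,\frac{N_j(\tau)}n\exp\big(-c\sqrt\tau\,a^{-10}\big).$$
This is less than $1/(n\ell)$ in both cases:

- If $\tau=T$, then $\sqrt\tau\,a^{-10}=\ell e^{a/4}a^{-10}\gg\ell$.
- If $\tau<T$, then $N_j(\tau)\le\ell^5$ and $\sqrt\tau\,a^{-10}\gg\log\ell$.

By (26), the half-line contains no particle at time $\tau$. Neither transport nor cloning can put a particle there later. For every $t\ge\tau$, we therefore have $\mu_t(\chi_{J+2})=0$. By (9) and (10),
$$L(t)\ge\frac{M_{J+2}^2}{2(J+2)^2}\ge\ell^{-2}e^{-9a}.$$
By (24), half of this bound also holds for $t\le\tau$. $\square$

## E Proof of Proposition 5.2

For $\alpha=0$, formula (13) gives $\mu^n_t(\phi_j)=X_j(W_j(t))$ for $j\ge0$, where
$$X_j(w)=\mu^n_0(\phi_j\circ\Phi^j_w).$$
Each $X_j$ is nonnegative and non-increasing, and only finitely many are nonzero.

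Let $r^\circ=(\mu^n_0-\mu_0)(\varphi-ge_0)$. By independence, $\mathbb E\|r^\circ\|^2\le C/n$. By convexity of the squared norm,
$$L^n-\tfrac12\|r^\circ\|^2\le\langle r^n,r^n-r^\circ\rangle=\dot W_0X_0(W_0)+\sum_{j\ge1}\dot W_j\big(X_j(W_j)-X_j(0)\big).$$

Integrate in time. Each term of the sum gives $\int_0^{W_j(t)}(X_j(w)-X_j(0))\,dw\le0$. The first term gives at most $\int_0^\infty X_0(w)\,dw$, whose expectation is bounded by (15). Since $L^n$ is non-increasing under gradient descent,
$$t\,\mathbb EL^n(t)\le C+Ct/n.\qquad\square$$
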